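\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\vecd}{\boldsymbol{d}}
\newcommand{\vecu}{\boldsymbol{u}}
\newcommand{\vecx}{\boldsymbol{x}}
\newcommand{\vecy}{\boldsymbol{y}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\proj}{Proj}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{On the Convexification of Mixed-Integer Conic Sets: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit mixed-integer second-order conic sets whose right-hand side is a
nonlinear function. Du, Chen and Wei proved that, under two mild assumptions,
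the convex hull of such a set is closed and is obtained by passing to the
concave envelope of that function. We give a short proof of their theorem in
full generality. Each point of the proposed hull is reached by an affine map
that sends the region under the graph of the function into the original set.
The argument needs no extreme points, no perturbations and no rank reduction,
and its only input from convex analysis is Carath\'eodory's theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

The object of this paper is the mixed-integer second-order conic (SOC) set
\begin{equation}\label{eq:set_Z}
  \calZ := \left\{(\vecx,\vecy)\in\calX\times\bbR^m :
  \norm{A\vecx+B\vecy+\vecd}_2\leq f(\vecx)\right\}.
\end{equation}
Its data are $A\in\bbR^{p\times n}$, $B\in\bbR^{p\times m}$,
$\vecd\in\bbR^p$, and an upper semi-continuous function $f:\calX\to\bbR$ on a
compact domain $\calX\subset\bbR^n$. With $\calX\subseteq\{0,1\}^n$, sets of
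this form appear in mixed-binary quadratically constrained programs and in
distributionally robust chance-constrained knapsack problems \cite{DCW}.

The concave envelope $\hat f=-\conv(-f)$ is the least concave function on
$\conv(\calX)$ that majorizes $f$ on $\calX$. Written out
\cite[Section~5]{Roc}, its definition is
\begin{equation}\label{eq:envelope}
  \hat f(\vecx)=\sup\Big\{\sum_k\lambda_k f(\vecx^k) :
  \vecx=\sum_k\lambda_k\vecx^k\Big\},
\end{equation}
where the supremum runs over finite convex combinations of points
$\vecx^k\in\calX$. The main theorem of Du, Chen and Wei
\cite[Theorem~1]{DCW} states that, under two assumptions recalled below,
$\conv(\calZ)$ is closed and coincides with
\begin{equation}\label{eq:set_W}
  \calW := \left\{(\vecx,\vecy)\in\conv(\calX)\times\bbR^m :
  \norm{A\vecx+B\vecy+\vecd}_2\leq\hat f(\vecx)\right\}.
\end{equation}

Their proof is the only earlier proof of the full statement known to us, and it
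has three stages. First, a lemma based on \cite[Corollary~17.1.5]{Roc} and
\cite[Corollary~3.47]{RW} shows that the supremum in \eqref{eq:envelope} is
attained and that $\hat f$ is upper semi-continuous. Second, for $B$ of full
column rank, the problem is reduced to the extreme points of $\calW$ by
\cite[Corollary~18.5.1]{Roc}. These are treated in four cases, three of which
require two-sided perturbations. Third, a general $B$ is reduced to one of full
column rank by a change of variables and a projection.

The principle behind the theorem is that a homogeneous conic constraint
survives rescaling, and this principle is not new. Du, Chen and Wei single it
out, and it drives the last of their perturbations. It also appears in two
earlier lines of research. In work on split cuts, Modaresi,
K{\i}l{\i}n\c{c} and Vielma \cite[Proposition~3.4]{MKV} decompose a point of a
cone along the ray from the apex. Closer to our setting is the work on conic
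mixed-binary sets that grew out of Atamt\"urk and G\'omez \cite{AG}.
K{\i}l{\i}n\c{c}-Karzan et al.\ \cite[Theorem~1]{KKLS} rescale the continuous
variables, within an analysis of extreme points and recession directions, to
reduce a hull computation to one with a single scalar variable per cone. For
binary $\calX$ and $B$ of full column rank, their theorem gives
$\conv(\calZ)=\calW$ after a change of variables and a projection. Shafiee and
K{\i}l{\i}n\c{c}-Karzan \cite[Proposition~1]{SK} apply the rescaling directly
to a convex combination when the scalar variables are themselves binary. We
borrow the ideas of rescaling and of a scalar auxiliary variable, but we invoke
none of these results.

Our contribution is a shorter proof, given in Section~\ref{sec:theory}. It
derives both conclusions of the theorem from one compact set $\calH$, the
region between zero and the graph of $f$. The set $\calW$ is a continuous
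preimage of $\conv(\calH)$, so it is closed. The rescaling is expressed as one
affine map from $\calH$ into $\calZ$, and the one-line identity
\eqref{eq:key} for this map replaces the second and third stages above. In
Section~\ref{sec:unbounded}, we observe that the same map also describes
$\conv(\calZ)$ when $\calX$ is not compact.

\medskip
\noindent\textbf{Notations.} We keep the notation of \cite{DCW}. Vectors are
set in bold and indexed by superscripts. We write $\col(A)$ for the column
space of $A$, $\proj_{\vecx}$ for the projection onto the $\vecx$-variables,
and $\Delta_n$ for the set of nonnegative vectors in $\bbR^{n+1}$ whose entries
sum to one.

\section{Ideal Formulation for $\calZ$ via an Affine Map}\label{sec:theory}

The two hypotheses of \cite{DCW} are as follows.
\begin{assumption}\label{assump:f}
  $\proj_{\vecx}(\calZ)=\calX$.
\end{assumption}
\begin{assumption}\label{assump:col}
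  $\col(A)\subseteq\col(B)$ and $\vecd\in\col(B)$.
\end{assumption}
We use Assumption~\ref{assump:f} only through its consequence that $f\geq0$ on
$\calX$.

\begin{theorem}[Du, Chen and Wei \cite{DCW}]\label{thm:main}
  Let $\calX$ be compact and $f$ be upper semi-continuous. Under
  Assumptions~\ref{assump:f} and~\ref{assump:col}, $\conv(\calZ)=\calW$, and
  this set is closed.
\end{theorem}

We begin with the region under the graph of $f$,
\[
  \calH:=\left\{(\vecx,t)\in\calX\times\bbR : 0\leq t\leq f(\vecx)\right\}.
\]
Recall Carath\'eodory's theorem \cite[Theorem~17.1]{Roc}: if
$S\subseteq\bbR^N$, then every point of $\conv(S)$ is a convex combination of
$N+1$ points of $S$, not necessarily distinct.

\begin{lemma}\label{lem:H}
  If $\calX$ is compact and $f\geq0$ is upper semi-continuous, then
  $\conv(\calH)$ is compact and equals
  $\{(\vecx,t)\in\conv(\calX)\times\bbR : 0\leq t\leq\hat f(\vecx)\}$.
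\end{lemma}
\begin{proof}
  An upper semi-continuous function on a compact set is bounded above and has a
  closed hypograph, so $\calH$ is compact. By Carath\'eodory's theorem,
  $\conv(\calH)$ is a continuous image of $\Delta_{n+1}\times\calH^{n+2}$, so
  it is compact too. Its projection is $\conv(\calX)$, and its fiber over each
  $\vecx\in\conv(\calX)$ is a compact interval. This interval consists of the
  sums $\sum_k\lambda_kt_k$, where $\vecx=\sum_k\lambda_k\vecx^k$ is a convex
  combination of points of $\calX$ and $0\leq t_k\leq f(\vecx^k)$. Its
  endpoints are therefore $0$ and, by \eqref{eq:envelope}, $\hat f(\vecx)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
  By Lemma~\ref{lem:H},
  \begin{equation}\label{eq:preimage}
    \calW=\left\{(\vecx,\vecy) :
    \big(\vecx,\norm{A\vecx+B\vecy+\vecd}_2\big)\in\conv(\calH)\right\}.
  \end{equation}
  Thus $\calW$ is the preimage of a closed set under a continuous map, and is
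  closed. Since $\hat f$ is concave and majorizes $f$, the set $\calW$ is
  convex and contains $\calZ$. Hence $\conv(\calZ)\subseteq\calW$.

  Conversely, let $(\bar\vecx,\bar\vecy)\in\calW$ and put
  $\bar t:=\norm{A\bar\vecx+B\bar\vecy+\vecd}_2$, so that
  $(\bar\vecx,\bar t)\in\conv(\calH)$. By Assumption~\ref{assump:col}, we can
  write
  \[
    A=BC
    \qquad\text{and}\qquad
    A\bar\vecx+B\bar\vecy+\vecd=\bar t\,B\vecu
    \quad\text{with }\norm{B\vecu}_2\leq1,
  \]
  for some matrix $C$ and vector $\vecu$ (take $\vecu=\boldsymbol 0$ if
  $\bar t=0$). Define the affine map
  \[
    T(\vecx,t):=\big(\vecx,\ \bar\vecy-C(\vecx-\bar\vecx)+(t-\bar t)\vecu\big).
  \]
  At the point $(\vecx,\vecy)=T(\vecx,t)$, we have
  \begin{equation}\label{eq:key}
    A\vecx+B\vecy+\vecd
    =(A\bar\vecx+B\bar\vecy+\vecd)+(t-\bar t)B\vecu
    =t\,B\vecu.
  \end{equation}
  For $(\vecx,t)\in\calH$, this vector has norm at most $t\leq f(\vecx)$. Hence
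  $T(\calH)\subseteq\calZ$, and since affine maps preserve convex combinations,
  \[
    (\bar\vecx,\bar\vecy)=T(\bar\vecx,\bar t)\in T(\conv(\calH))
    =\conv(T(\calH))\subseteq\conv(\calZ).
  \]
  Therefore $\calW\subseteq\conv(\calZ)$.\qed
\end{proof}

The extension to other norms in \cite[Corollary~1]{DCW} comes with the same
proof.
\begin{corollary}\label{cor:norm}
  Theorem~\ref{thm:main} holds with an arbitrary norm on $\bbR^p$ in place of
  $\norm{\cdot}_2$ in \eqref{eq:set_Z} and \eqref{eq:set_W}.
\end{corollary}
\begin{proof}
  We used only that $\norm{\cdot}_2$ is continuous, convex, positively
  homogeneous, and positive away from the origin. Every norm on $\bbR^p$ has
  these properties.\qed
\end{proof}

\section{Application to Unbounded Domains}\label{sec:unbounded}

Compactness and semi-continuity entered only through Lemma~\ref{lem:H}. The
right-hand side of \eqref{eq:preimage} remains the convex hull without them,
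for instance when $\vecx$ is a vector of unbounded integer variables.

\begin{proposition}\label{prop:general}
  Let $\calX\subseteq\bbR^n$ and $f:\calX\to\bbR$ be arbitrary. Under
  Assumptions~\ref{assump:f} and~\ref{assump:col},
  \[
    \conv(\calZ)=\left\{(\vecx,\vecy) :
    \big(\vecx,\norm{A\vecx+B\vecy+\vecd}_2\big)\in\conv(\calH)\right\}.
  \]
\end{proposition}
\begin{proof}
  The argument with the map $T$ used only Assumption~\ref{assump:col} and
  $(\bar\vecx,\bar t)\in\conv(\calH)$, so it gives the inclusion $\supseteq$.
  For the other inclusion, let
  $(\vecx,\vecy)=\sum_k\lambda_k(\vecx^k,\vecy^k)$ be a convex combination of
  points of $\calZ$, and put $s:=\sum_k\lambda_kf(\vecx^k)$. The set
  $\conv(\calH)$ contains $(\vecx,0)$ and $(\vecx,s)$, and hence the segment
  between them. Convexity of the norm gives
  $0\leq\norm{A\vecx+B\vecy+\vecd}_2\leq s$, which completes the proof.\qed
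\end{proof}

In this generality the hull may differ from $\calW$, because the supremum in
\eqref{eq:envelope} need not be attained.

\begin{example}
  Take $\calX=\{0,1,2,\ldots\}$, $f(0)=1$, $f(x)=0$ for $x\geq1$, and
  \[
    \calZ=\{(x,y)\in\calX\times\bbR : |y|\leq f(x)\}.
  \]
  A convex combination representing $x>0$ puts weight less than one on the
  point $0$, and the weight $1-x/N$ is possible for every integer $N\geq x$.
  Hence the fiber of $\conv(\calH)$ over $x>0$ is $[0,1)$, while its fiber over
  $0$ is $[0,1]$. So $\hat f\equiv1$ and $\calW=[0,\infty)\times[-1,1]$,
  whereas Proposition~\ref{prop:general} gives
  \[
    \conv(\calZ)=\big(\{0\}\times[-1,1]\big)\cup
    \big((0,\infty)\times(-1,1)\big).
  \]
  Both conclusions of Theorem~\ref{thm:main} thus fail for this closed but
  unbounded $\calX$.\hfill$\blacksquare$
\end{example}

\section{Conclusions}

We have reproved the convex hull theorem of Du, Chen and Wei under its original
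hypotheses, including closedness, rank-deficient $B$ and arbitrary norms. The
proof separates the algebraic and topological content of the theorem. An affine
map reduces membership in $\conv(\calZ)$ to membership in $\conv(\calH)$ for
every domain $\calX$. Compactness of $\calH$ then makes this hull closed and
identifies its upper boundary with the graph of the concave envelope.

\end{document}
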